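# Expectation Propagation Reaches the Optimal Compressed Sensing Threshold with I.I.D. Multiscale Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers the recovery of a complex signal of length $N$, with a fraction $\rho$ of nonzero entries, from $\alpha N$ linear measurements. With i.i.d. Gaussian matrices, Bayesian *approximate message passing* (AMP) stops short of the optimal threshold $\alpha=\rho$, and the known remedies give up the i.i.d. structure. We show that this structure can be kept. For every $\alpha>\rho$ and $\varepsilon>0$, *expectation propagation* (EP), run on the large entries of an i.i.d. matrix whose magnitudes span sufficiently many scales, has mean square error at most $\varepsilon$ after a bounded number of iterations. A variant with guaranteed error bounds, followed by one linear solve, exactly recovers from noiseless data all $\rho N$-sparse signals of a prescribed dynamic range. In particular, a single heavy-tailed entry law gives exact recovery of Bernoulli-Gaussian signals, with high probability, at every $\alpha>\rho$. Finally, we show that the division step of EP matters: on Pareto matrices with vanishing tail index, relaxed belief propagation with any fixed number of iterations fails for $\alpha\le0.59$.

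## I. Introduction

Compressed sensing (CS) asks how few linear measurements determine a sparse signal, and whether a fast algorithm can work with that number. If a fraction $\rho$ of the entries is nonzero and has a density, the optimal measurement rate is $\alpha=\rho$ [1]. Approximate message passing (AMP) [2] and its Bayesian version [3] are the standard fast algorithms. Meng, Wu, Kuang and Lu obtained AMP [4] and complex Bayesian AMP [5] from expectation propagation (EP) [6]. In [5] they take a *homogeneous* matrix, meaning one with i.i.d. entries, write down the EP messages, and discard terms that are small when all entries are small. Their phase transition curve for Gaussian matrices stays away from the line $\alpha=\rho$. The same gap occurs in the real case [3], where passing to another sub-Gaussian entry law does not change state evolution [7].

The known ways of closing the gap give up homogeneity. Spatially coupled matrices were shown to reach $\alpha=\rho$ heuristically in [3] and rigorously by Donoho, Javanmard and Montanari [8], in the sense of vanishing mean square error (MSE). Polarization gives another structured design [9], and unequal column powers are known to help iterative multiuser decoding [10]. Angelini, Ricci-Tersenghi and Kabashima [11] found numerically that unstructured sparse $\pm1$ matrices have the same gap as dense ones, and attributed optimality to a seeded, nearly one-dimensional structure. The closest work with i.i.d. entries is that of Li and Zhang [12], who proposed stable laws with a very small index. For $k$ nonzero entries, their detector uses about $k\log N$ measurements, and an idealized iterative procedure uses about $5k$. We know of no earlier message passing algorithm that reaches $\alpha=\rho$ with i.i.d. entries.

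We prove that the EP iteration of [5] does so, before its simplification to AMP, when the magnitudes of the entries span sufficiently many scales. For each $\alpha>\rho$ and $\varepsilon>0$ there is an i.i.d. ensemble with mean zero and finite variance on which EP has MSE at most $\varepsilon$, in linear time and at a signal-to-noise ratio independent of $N$ (Theorem 1). Stable and Pareto laws with a small enough index also work, if EP treats the small entries as noise. The amplitude distribution need not be known. For noiseless measurements, a variant recovers exactly and simultaneously all $\rho N$-sparse signals whose dynamic range is small relative to that of the matrix (Theorem 2). One entry law, independent of $N$, $\alpha$ and $\rho$, then suffices for all Bernoulli-Gaussian signals (Corollary 1).

We also separate EP from relaxed belief propagation (BP) [13], [14], the other usual route to AMP. On Pareto matrices with vanishing index, and with a bounded number of iterations, relaxed BP fails for $\alpha\le1-(3-2\rho)e^{-2}$ (Theorem 3). At $\rho=0.1$, it fails at $\alpha=0.62$, while EP succeeds for every $\alpha>0.1$.

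The proof reduces EP to a max-plus recursion for the orders of magnitude of its variances. On the nonzero entries, this is the max-product recursion for weighted matching [15], a relative of the auction algorithm [16]. We show that the division step of EP prevents the zero entries from competing for measurements, and that ties are too rare to stall the recursion.

## II. Max-Plus Limit of EP

### A. System Model

Let
$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\qquad \mathbf A\in\mathbb C^{M\times N},\quad M=\lceil\alpha N\rceil,\quad 0<\alpha<1, \tag{1}$$
where $\mathbf A,\mathbf x,\mathbf w$ are independent and $\mathbb E|w_a|^2\le1$. This includes the noiseless case. The $x_i$ are i.i.d. with a law $p_0$ of finite second moment. Fix a finite nonempty set $\mathcal X\subset\mathbb C$, known to the decoder, and put
$$S=\{i:x_i\notin\mathcal X\},\qquad \rho=\mathbb P(x_1\notin\mathcal X).$$
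For sparse signals, $\mathcal X=\{0\}$ and $S$ is the support. Real signals and matrices are a special case. We write $\mathrm{MSE}=N^{-1}\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2$.

For the Bernoulli-Gaussian prior $(1-\rho)\delta_0+\rho\,\mathcal{CN}(\mu,\tau)$, no method works when $\alpha<\rho$. Indeed, given $S$ and $\mathbf A$, the projection of $\mathbf x_S$ onto $\ker\mathbf A_S$ is independent of $\mathbf y$. This kernel has dimension at least $|S|-M$, so $\mathrm{MSE}\ge\tau(\rho-M/N)$.

**Definition 1.** Let $d,L\ge1$ and $N\ge2d$. A matrix with i.i.d. entries distributed as $A$ is *$(d,L)$-multiscale* if

1. $\mathbb P(|A|>1)=d/N$;
2. given $|A|>1$, the variable $u=L^{-1}\log|A|$ has a density bounded by $2$, and $\mathbb Eu^2\le3$;
3. $\mathbb E\big[|A|\,\mathbf 1\{|A|\le1\}\big]\le d/N$.

Nothing is assumed about the phases. We use three examples.

*Example 1 (finite variance).* With probability $d/N$, let $A$ have a uniform phase and modulus $e^{Lu}$, with $u$ uniform on $(0,1)$. Otherwise let $A=0$. The entries have mean zero and variance at most $de^{2L}/N$. For fixed $d$ and $L$ and unit noise, the signal-to-noise ratio is bounded in $N$. Replacing the value $0$ by a uniform point of the disc of radius $1/N$ gives a version without atoms.

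*Example 2 (power laws).* Let $|A|$ have a density asymptotic to $cs^{-1-1/L}$ as $s\to\infty$, with $L\ge3$. This covers the Pareto, symmetric stable and Student laws of tail index $1/L$. Rescale so that condition 1 holds. As $N\to\infty$, the density of $u$ is $(1+o(1))e^{-u}$ uniformly in $u>0$, and the expectation in condition 3 is $(1+o(1))d/((L-1)N)$. The rescaled matrix is thus $(d,L)$-multiscale for large $N$.

*Example 3 (a single law).* Let $|A|=\exp(\omega^3)$, with $\omega$ standard exponential. Put $\Lambda=\log(N/d)$ and rescale by $\exp(-\Lambda^3)$. Condition 1 holds. With $L=3\Lambda^2$, the variable $u$ is distributed as $\omega+\omega^2/\Lambda+\omega^3/(3\Lambda^2)$, so condition 2 holds for large $N$. Since $\Lambda^3-s^3\ge\Lambda^2(\Lambda-s)$ on $[0,\Lambda]$, the expectation in condition 3 is at most $e^{-\Lambda}/(\Lambda^2-1)$. The rescaled matrix is thus $(d,3\Lambda^2)$-multiscale for large $N$.

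Without noise, the decoder can do the rescaling itself. In Examples 2 and 3, $d$ is then only a parameter of the decoder.

### B. EP on the large entries

Let $\mathcal G$ be the factor graph with an edge between factor $a$ and variable $i$ whenever $|A_{ai}|>1$. Give this edge the weight $u_{ai}=L^{-1}\log|A_{ai}|$. We write $\partial a$ and $\partial i$ for neighborhoods. The other entries are treated as noise:
$$y_a=\sum_{i\in\partial a}A_{ai}x_i+\xi_a,\qquad \xi_a=w_a+\sum_{i\notin\partial a}A_{ai}x_i. \tag{2}$$

The decoder postulates a fixed prior
$$\tilde p=\sum_{c\in\mathcal X}\pi_c\delta_c+\pi_*\,\mathcal{CN}(\mu,\tau), \tag{3}$$
with positive weights and $\tau>0$. It need not equal $p_0$. Let $m_0$ and $v_0$ be its mean and variance. As in [5], $f_a(R,\Sigma)$ and $f_c(R,\Sigma)$ denote the mean and variance of the probability measure proportional to $e^{-|x-R|^2/\Sigma}\,\tilde p(dx)$.

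Algorithm 1 is the EP iteration of [5, Sec. II-B] on $\mathcal G$, with unit noise variance. We add only a safeguard against negative variances and a final clipping. Each iteration costs $O(1)$ operations per edge and node, and $\mathcal G$ has $dM$ edges on average.

---

**Algorithm 1: EP**

1) Initialization: $\hat x^1_{i\to a}=m_0$ and $\nu^1_{i\to a}=v_0$. Run steps 2 and 3 for $t=1,\dots,T$.

2) Factor node update:
$$\lambda^t_{a\to i}=\frac{|A_{ai}|^2}{1+\sum_{j\in\partial a\setminus i}|A_{aj}|^2\nu^t_{j\to a}},\qquad r^t_{a\to i}=\frac{y_a-\sum_{j\in\partial a\setminus i}A_{aj}\hat x^t_{j\to a}}{A_{ai}}.$$

3) Variable node update:
$$\Sigma_i^t=\Big(\sum_{a\in\partial i}\lambda^t_{a\to i}\Big)^{-1},\qquad R_i^t=\Sigma_i^t\sum_{a\in\partial i}\lambda^t_{a\to i}r^t_{a\to i},$$
$$\hat x_i^{t+1}=f_a(R_i^t,\Sigma_i^t),\qquad \nu_i^{t+1}=f_c(R_i^t,\Sigma_i^t),$$
$$\frac1{\nu^{t+1}_{i\to a}}=\frac1{\nu_i^{t+1}}-\lambda^t_{a\to i},\qquad \frac{\hat x^{t+1}_{i\to a}}{\nu^{t+1}_{i\to a}}=\frac{\hat x_i^{t+1}}{\nu_i^{t+1}}-\lambda^t_{a\to i}r^t_{a\to i}. \tag{4}$$
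If the first expression in (4) is not positive, keep the previous message. An isolated variable has estimate $m_0$.

4) Output the projection of $\hat x_i^{T+1}$ onto the disc $\{|x|\le B\}$.

---

### C. Reducing the messages to exponents

For large $L$, each sum in Algorithm 1 has the order of its largest term. We will show that $\nu^t_{i\to a}$ and $\lambda^t_{a\to i}$ have orders $\exp(-2Lp^t_{i\to a})$ and $\exp(2Lq^t_{a\to i})$, where the exponents are defined as follows. Write $z_+=\max(z,0)$ and $\max\emptyset=-\infty$. Starting from $p^1_{i\to a}=0$, let
$$h^t_{a\to i}=\Big(\max_{j\in\partial a\setminus i}(u_{aj}-p^t_{j\to a})\Big)_+,\qquad q^t_{a\to i}=u_{ai}-h^t_{a\to i},\qquad Q_i^t=\Big(\max_{a\in\partial i}q^t_{a\to i}\Big)_+, \tag{5}$$
$$p^{t+1}_{i\to a}=\begin{cases}\big(\max_{b\in\partial i\setminus a}q^t_{b\to i}\big)_+,& i\in S,\\[2pt] 2Q_i^t,& i\notin S.\end{cases} \tag{6}$$
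In the second line of (6), the message sent to $a$ uses the message received from $a$. This feature comes from the division (4) and the following behavior of the denoiser.

**Lemma 1.** Fix $K,C\ge1$. Suppose that $|x|\le K$, that $x\in\mathcal X$ or $\operatorname{dist}(x,\mathcal X)\ge1/K$, and that $|R-x|^2\le C\Sigma$. Uniformly in such $x$ and $R$:

(a) as $\Sigma\to\infty$, $f_a\to m_0$ and $f_c\to v_0$;

(b) as $\Sigma\to0$ with $x\in\mathcal X$, $f_c\asymp\Sigma^2$ and $f_a-x=O(\Sigma^{3/2})$;

(c) as $\Sigma\to0$ with $x\notin\mathcal X$, $1/f_c=1/\Sigma+1/\tau+o(1)$ and $(f_a-x)/f_c=(R-x)/\Sigma+O(1)$.

*Proof.* In (a), $R/\Sigma\to0$. Up to normalization, the likelihood at $z$ is $\exp((2\operatorname{Re}(\bar zR)-|z|^2)/\Sigma)$. It tends to $1$ and is eventually at most $e^{|z|}$, so dominated convergence applies.

For (b) and (c), the posterior is a mixture. The atom $c$ has unnormalized weight $\pi_ce^{-|R-c|^2/\Sigma}$. The continuous component is $\mathcal{CN}(\bar m,\bar V)$, where
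$$1/\bar V=1/\Sigma+1/\tau,\qquad \bar m/\bar V=R/\Sigma+\mu/\tau,$$
and its weight is $\pi_*\frac{\Sigma}{\Sigma+\tau}e^{-|R-\mu|^2/(\Sigma+\tau)}\asymp\Sigma$. Every atom other than $x$ has weight $O(e^{-c_0/\Sigma})$ for some $c_0>0$.

In (b), the atom $x$ has weight $\asymp1$, while $\bar V\asymp\Sigma$ and $\bar m-x=O(\Sigma^{1/2})$. Hence $f_a-x=O(\Sigma^{3/2})$, and the second moment about $x$ is $O(\Sigma^2)$. The variance is at least the normalized continuous weight times $\bar V$, which is of order $\Sigma^2$.

In (c), all atoms are exponentially unlikely. Thus $f_a-\bar m$ and $f_c-\bar V$ are smaller than every power of $\Sigma$, which gives the claim. ∎

An *instance* is a finite weighted factor graph, together with coefficients of modulus $|A_{ai}|=e^{Lu_{ai}}$ on its edges and data $x_i,\xi_a,y_a$ satisfying the first equation of (2). Given $T$, call it *$K$-regular* if

- it has at most $K$ nodes, and all $|x_i|$ and $|\xi_a|$ are at most $K$;
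- $\operatorname{dist}(x_i,\mathcal X)\ge1/K$ for all $i\in S$;
- $|q^t_{a\to i}|\ge1/K$ on all edges, for all $t\le T$.

**Lemma 2.** Fix $K$ and $T$. As $L\to\infty$, uniformly over $K$-regular instances, $\hat x_i^{T+1}-x_i\to0$ if $Q_i^T>0$, and $\hat x_i^{T+1}\to m_0$ if $Q_i^T=0$.

*Proof.* Implied constants depend only on $K$, $T$ and $\tilde p$. We prove by induction that, for large $L$,
$$\nu^t_{i\to a}\asymp e^{-2Lp^t_{i\to a}},\qquad |\hat x^t_{i\to a}-x_i|^2=O(\nu^t_{i\to a}). \tag{7}$$
This holds at $t=1$. Assume it at time $t$. The denominator of $\lambda^t_{a\to i}$ is then $\asymp\exp(2Lh^t_{a\to i})$. Also,
$$A_{ai}(r^t_{a\to i}-x_i)=\xi_a+\sum_{j\in\partial a\setminus i}A_{aj}(x_j-\hat x^t_{j\to a})=O\big(e^{Lh^t_{a\to i}}\big).$$
Therefore
$$\lambda^t_{a\to i}\asymp e^{2Lq^t_{a\to i}},\qquad \lambda^t_{a\to i}|r^t_{a\to i}-x_i|=O\big((\lambda^t_{a\to i})^{1/2}\big). \tag{8}$$

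Fix a non-isolated variable $i$, and write $\Sigma=\Sigma_i^t$ and $P=\max_aq^t_{a\to i}$. By regularity, $|P|\ge1/K$. By (8) and $\lambda^t_{a\to i}\le1/\Sigma$, we have $\Sigma\asymp e^{-2LP}$ and $|R_i^t-x_i|^2=O(\Sigma)$. So Lemma 1 applies. Equation (4) gives
$$\frac{\hat x^{t+1}_{i\to a}-x_i}{\nu^{t+1}_{i\to a}}=\frac{\hat x_i^{t+1}-x_i}{\nu_i^{t+1}}-\lambda^t_{a\to i}(r^t_{a\to i}-x_i). \tag{9}$$

*Case $P<0$.* Here $\Sigma\to\infty$, and the subtracted terms in (4) tend to $0$. By Lemma 1(a), the outgoing mean and variance tend to $m_0$ and $v_0$. This gives (7), since $p^{t+1}_{i\to a}=0$.

*Case $P>0$, $i\notin S$.* By Lemma 1(b), $1/\nu_i^{t+1}\asymp\Sigma^{-2}$, which dominates $\lambda^t_{a\to i}\le\Sigma^{-1}$. Hence $\nu^{t+1}_{i\to a}\asymp\Sigma^2\asymp e^{-4LP}$. The right side of (9) is $O(\Sigma^{-1/2})$, so the outgoing mean has error $O(\Sigma^{3/2})$. This gives (7), since $p^{t+1}_{i\to a}=2P$.

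*Case $P>0$, $i\in S$.* By Lemma 1(c),
$$\frac1{\nu^{t+1}_{i\to a}}=\frac1\tau+\sum_{b\in\partial i\setminus a}\lambda^t_{b\to i}+o(1)\asymp e^{2Lp^{t+1}_{i\to a}}.$$
The right side of (9) equals $\sum_{b\ne a}\lambda^t_{b\to i}(r^t_{b\to i}-x_i)+O(1)$. By (8), this is $O((\nu^{t+1}_{i\to a})^{-1/2})$, which gives (7).

In each case the safeguard is not triggered for large $L$. Applying Lemma 1 at $t=T$ proves the claim about $\hat x_i^{T+1}$. ∎

Let $\mathcal B$ be the ball of radius $2T$ around variable $1$ in $\mathcal G$. It contains all neighbors of each of its factors, so it is an instance. The values of $\hat x_1^{T+1}$ and $Q_1^T$ are the same whether computed on $\mathcal B$ or on $\mathcal G$.

**Lemma 3.** Given $d$, $T$ and $\zeta>0$, there are $K$ and $N_0$ such that $\mathcal B$ is $K$-regular with probability at least $1-\zeta$, for all $N\ge N_0$, all $L$ and every $(d,L)$-multiscale law.

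*Proof.* The edges of $\mathcal G$ appear independently with probability $d/N$. Thus $\mathcal B$ has bounded expected size, and it is a tree with probability $1-O(1/N)$. Choose $n$ such that, for large $N$, it is a tree with at most $n$ nodes with probability at least $1-\zeta/2$. Condition on the unweighted graph $\mathcal G$, and suppose this event holds.

The signal is independent of $\mathcal G$, so the conditions on the $x_i$ fail with probability tending to $0$ as $K\to\infty$. The same is true for the $\xi_a$, because Definition 1 gives $\mathbb E[|\xi_a|\mid\mathcal G]\le1+2d\,\mathbb E|x_1|$.

Now condition also on $S$. Resolving the maxima in (5) and (6) in all possible ways shows that each message equals one of a finite list of integer linear forms in the weights. The length of the list is bounded in terms of $n$ and $T$.

Let $\mathcal T_{j\to a}$ be the component containing $j$ after the edge $(a,j)$ is removed. We claim that every form for $p^t_{j\to a}$ has even coefficients on all edges outside $\mathcal T_{j\to a}$. This is clear for $t=1$, and for $j\notin S$ all coefficients are even. For $j\in S$, the form is $0$, $u_{bj}$, or $u_{bj}-u_{bl}+p^{t-1}_{l\to b}$, with $b\ne a$ and $l\ne j$. The claim follows by induction, since $\mathcal T_{l\to b}\subset\mathcal T_{j\to a}$.

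Every form for $q^t_{a\to i}$ is $u_{ai}$ or $u_{ai}-u_{aj}+p^t_{j\to a}$ with $j\ne i$. Its coefficient of $u_{ai}$ is therefore odd, and in particular nonzero. The weights are independent with densities at most $2$, so the form lies in $(-1/K,1/K)$ with probability at most $4/K$. A union bound and a large $K$ finish the proof. ∎

## III. Threshold Analysis

We now show that (5) and (6) make almost all $Q_i^T$ positive once the number of measurements exceeds $|S|$ by a small multiple of $N$. Fix $0\le\rho_1<\alpha$ and $0<\zeta<1$, and set
$$\eta=(\alpha-\rho_1)/5,\qquad d=4/(\eta\zeta),\qquad U_i=\sum_{a\in\partial i}u_{ai}.$$

### A. Properties of the weighted graph

**Lemma 4.** There are constants $C_1\ge1$ and $0<\theta\le1/8$, depending only on $\eta$ and $\zeta$, such that the following hold with probability $1-O(1/N)$, uniformly over $L$ and $(d,L)$-multiscale laws. Put $W=C_1/\eta$.

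(G1) $\sum_i\deg(i)U_i\le C_1N$, and the sum of the squared degrees of all nodes is at most $C_1N$.

(G2) Every set of at least $\eta N$ factors is joined, by edges of weight greater than $1/4$, to all but at most $\zeta N$ variables.

(G3) For every set $J$ of variables and every $\mathbf z\in[0,W]^N$ vanishing outside $J$, fewer than $|J|+\eta N$ factors $a$ have distinct neighbors $i,j$ with
$$|(u_{ai}-z_i)-(u_{aj}-z_j)|\le\theta. \tag{10}$$

*Proof.* The columns of $\mathbf A$ are independent, and so are its rows. The degrees are binomial with mean at most $d$, and $\mathbb E(\deg(i)U_i)^2\le3\,\mathbb E\deg(i)^4$. Chebyshev's inequality gives (G1).

A given pair $(a,i)$ is an edge of weight greater than $1/4$ with probability at least $d/(2N)$. A union bound over sets of factors and variables shows that (G2) fails with probability at most
$$4^N\big(1-d/(2N)\big)^{\eta\zeta N^2}\le(4e^{-2})^N.$$

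For (G3), round each $z_i$ down to a multiple of $\theta$. Then (10) holds with $2\theta$ in place of $\theta$. For a given $J$, there are at most $(2W/\theta)^{|J|}$ rounded vectors. For a fixed rounded vector, the factors qualify independently, each with probability at most
$$\binom N2(d/N)^2\cdot8\theta\le4d^2\theta.$$
Take $4d^2\theta<1$. Summing over $J$, the rounded vector and the set of factors bounds the failure probability by
$$4^N\max_{0\le k\le N}(2W/\theta)^k(4d^2\theta)^{k+\eta N}\le\big[32d^2W(4d^2\theta)^\eta\big]^N.$$
This is at most $2^{-N}$ for small enough $\theta$. ∎

### B. Counting the measurements

**Proposition 1.** There is an integer $T=T(\eta,\zeta)$ with the following property. If (G1)–(G3) hold, then for every set $S$ with $|S|\le\rho_1N$, all but at most $\zeta N$ variables satisfy $Q_i^T\ge1/8$.

*Proof.* Put $m=\lceil1/\eta\rceil$, $\delta=\theta/(14m)$ and $T=\lceil2C_1/(\eta\delta)\rceil$.

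*Step 1: an almost stationary time.* The map $p^t\mapsto p^{t+1}$ is monotone, and $p^2\ge0=p^1$. Hence $p^t$, $q^t$ and $Q^t$ are nondecreasing in $t$. Moreover, $Q_i^t\le U_i$ and $p^t_{i\to a}\le2U_i$. By (G1), the sum of $p^t_{i\to a}$ over all edges never exceeds $2C_1N$. So for some $t\le T$, this sum increases by at most $\eta\delta N$ from time $t$ to time $t+1$.

Fix this $t$, drop it from the notation, and write $p'$ for $p^{t+1}$. Discard every factor that has an edge with $p'_{i\to a}>p_{i\to a}+\delta$. There are at most $\eta N$ of them. Also discard every factor that has a neighbor with $U_i>W$. By (G1), there are at most $C_1N/W=\eta N$ of these.

*Step 2: classification of the factors.* Define the *level* of $i$ at $a$ by $\ell_{ai}=u_{ai}-p_{i\to a}$, and let $H_a=(\max_i\ell_{ai})_+$. By (5),
$$q_{a\to i}-p_{i\to a}=\ell_{ai}-h_{a\to i},\qquad h_{a\to i}\le H_a. \tag{11}$$
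Call $a$ *quiet* if $H_a\le\theta$, and *loud* otherwise. For each loud factor, choose a neighbor $i(a)$ of level $H_a$, and define the gap $g_a=H_a-h_{a\to i(a)}$.

The intervals $(2s\delta,2(s+1)\delta]$, $1\le s\le m$, are disjoint. One of them, say $(g,g+2\delta]$, contains the gaps of at most $M/m\le\eta N$ loud factors. Discard these too, and note that $2\delta\le g\le\theta/7$. Call a remaining loud factor *decisive* if $g_a>g+2\delta$, and *tied* if $g_a\le g$.

*Step 3: decisive factors.* Let $a$ be decisive and $i=i(a)$. By (11),
$$q_{a\to i}=p_{i\to a}+g_a>p'_{i\to a}+g+\delta. \tag{12}$$
If $i\notin S$, then $p'_{i\to a}=2Q_i\ge q_{a\to i}$, contradicting (12). Thus $i\in S$. For any other undiscarded factor $b\in\partial i$, (6) and (12) give
$$p_{i\to b}\ge p'_{i\to b}-\delta\ge q_{a\to i}-\delta>p'_{i\to a}+g\ge q_{b\to i}+g.$$
By (11), this implies
$$\ell_{bi}<H_b-g. \tag{13}$$
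In particular, the variables $i(a)$ of the decisive factors are distinct. They form a set $S_1\subset S$, and the number of decisive factors is $|S_1|$.

*Step 4: tied factors.* Let $J=\{i\in S\setminus S_1:U_i\le W\}$. Put $z_i=Q_i$ on $J$ and $z_i=0$ elsewhere, so that $\mathbf z\in[0,W]^N$.

Let $a$ be tied. Then $h_{a\to i(a)}\ge H_a-g>0$, so $a$ has a second neighbor $j(a)$ of level at least $H_a-g$. Let $v$ be either $i(a)$ or $j(a)$. Both $\ell_{av}$ and $h_{a\to v}$ lie in $[H_a-g,H_a]$. Hence $v\notin S_1$ by (13), and $|q_{a\to v}-p_{v\to a}|\le g$ by (11).

If $v\in S$, then $v\in J$, and
$$z_v=Q_v=\max(q_{a\to v},p'_{v\to a})\in[p_{v\to a},\,p_{v\to a}+g].$$
If $v\notin S$, then $z_v=0$, and
$$p_{v\to a}+\delta\ge p'_{v\to a}=2Q_v\ge2q_{a\to v}\ge2p_{v\to a}-2g,$$
so $0\le p_{v\to a}\le3g$.

In both cases $|z_v-p_{v\to a}|\le3g$. The levels of $i(a)$ and $j(a)$ differ by at most $g$, so the left side of (10) for this pair is at most $7g\le\theta$. By (G3), the number of tied factors is less than $|S|-|S_1|+\eta N$.

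*Step 5: quiet factors.* Adding the discarded, decisive and tied factors shows that at most $|S|+4\eta N$ factors are loud. Since $M\ge(\rho_1+5\eta)N$, at least $\eta N$ are quiet. If $a$ is quiet and $u_{ai}>1/4$, then $q_{a\to i}\ge u_{ai}-H_a\ge1/8$. By (G2), all but $\zeta N$ variables have such an edge, and $Q_i^T\ge Q_i^t\ge1/8$ for each of them. ∎

### C. Mean square error

Combining the two reductions gives the main result.

**Theorem 1.** Fix $p_0$, $\mathcal X$ and $\tilde p$ as in Section II. For every $\alpha\in(\rho,1)$ and $\varepsilon>0$, there are constants $d,T,B,L_0,N_0$ such that Algorithm 1 satisfies
$$\mathrm{MSE}\le\varepsilon$$
for all $N\ge N_0$, all $L\ge L_0$, every $(d,L)$-multiscale matrix, and every independent noise with $\mathbb E|w_a|^2\le1$.

*Proof.* Choose $B$ with $\mathbb E(|x_1|-B)_+^2\le\varepsilon/4$. Then choose $\zeta\in(0,1)$ with $2\zeta^2+24B^2\zeta\le\varepsilon/2$. Fix $\rho_1\in(\rho,\alpha)$, and take $d$ and $T$ as above.

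With probability tending to one, $|S|\le\rho_1N$ and (G1)–(G3) hold. The variables are exchangeable, so Proposition 1 gives $\mathbb P(Q_1^T=0)\le2\zeta$ for large $N$. Take $K$ from Lemma 3. By Lemma 2, there is $L_0$ such that
$$\mathbb P\big(|\hat x_1^{T+1}-x_1|>\zeta\big)\le3\zeta$$
for all $L\ge L_0$ and all large $N$.

Let $\Pi$ be the projection onto the disc of radius $B$. It is 1-Lipschitz, and its range has diameter $2B$. Hence
$$\mathrm{MSE}\le2\,\mathbb E|\Pi\hat x_1^{T+1}-\Pi x_1|^2+2\,\mathbb E|\Pi x_1-x_1|^2\le2(\zeta^2+12B^2\zeta)+\varepsilon/2\le\varepsilon.\qquad∎$$

For Bernoulli-Gaussian signals, the lower bound in Section II-A shows that the threshold $\rho$ cannot be lowered. For signals from a finite constellation $\mathcal X$, we have $\rho=0$, and the theorem applies at every rate $\alpha\in(0,1)$.

## IV. Exact Recovery

Proposition 1 holds for all sets $S$ at once. To turn it into a uniform recovery guarantee, we replace the Gaussian messages by discs that are certain to contain the signal. Passing guaranteed bounds goes back to interval passing [17]. The rules below are chosen to imitate (6).

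In this section $\mathbf w=0$, and $\mathbf x$ is any vector with support $S$ such that $1/D\le|x_i|\le1$ on $S$, where $D\ge1$ is known. Any known range of magnitudes can be scaled to this form. Let $n_a=1+\sum_{j\notin\partial a}|A_{aj}|$, so that $|\xi_a|\le n_a$.

---

**Algorithm 2: Disc passing**

1) Initialization: every variable sends the disc with center $c^1_{i\to a}=0$ and radius $s^1_{i\to a}=1$. Run steps 2 and 3 for $t=1,\dots,T$.

2) Factor node update:
$$c^t_{a\to i}=\frac{y_a-\sum_{j\in\partial a\setminus i}A_{aj}c^t_{j\to a}}{A_{ai}},\qquad s^t_{a\to i}=\frac{n_a+\sum_{j\in\partial a\setminus i}|A_{aj}|s^t_{j\to a}}{|A_{ai}|}.$$

3) Variable node update: variable $i$ is *cleared* at time $t$ if $|c^t_{a\to i}|+s^t_{a\to i}<1/D$ for some $a\in\partial i$. In that case it sends the point $0$, with radius $0$, to all its neighbors. Otherwise it sends to each $a$ the smallest among the unit disc and the discs received from $\partial i\setminus a$.

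4) Let $\Omega$ be the set of variables not cleared at time $T$. Output a solution of $\mathbf A\hat{\mathbf x}=\mathbf y$ supported on $\Omega$.

---

For fixed $T$, this takes $O(N^3)$ arithmetic operations.

**Theorem 2.** For $0<\rho_1<\alpha<1$, there are constants $d,T,C$ with the following property. Let $\mathbf A$ be $(d,L)$-multiscale, with an entry law without atoms, and let $L\ge C\log(2D)$. With probability $1-O(1/N)$, uniformly in the law and in $D$, Algorithm 2 exactly recovers from $\mathbf A\mathbf x$ every $\mathbf x$ that has at most $\rho_1N$ nonzero entries, all of modulus in $[1/D,1]$.

*Proof.* Take $d$ and $T$ from Section III with $\zeta=(\alpha-\rho_1)/2$, and assume (G1)–(G3). By induction and the triangle inequality, every disc sent from or to $i$ contains $x_i$. A cleared variable thus has $|x_i|<1/D$ and is zero. Hence $S\subset\Omega$. We show that $|\Omega|\le M$.

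We have
$$\sum_a(\deg(a)+n_a)=M+\sum_{a,i}\min(|A_{ai}|,1).$$
The last sum has independent terms in $[0,1]$ and mean at most $2dM$. So the left side is at most $4dN$ with probability $1-O(1/N)$. Call $a$ *bad* if $\deg(a)+n_a>K$. There are then at most $4dN/K$ bad factors.

By (G1) and the Cauchy–Schwarz inequality, a set of at most $\beta N$ nodes has at most $\sqrt{C_1\beta}\,N$ neighbors. Applying this $2T$ times, we can choose a constant $K\ge1$ such that at most $\zeta N$ variables lie within distance $2T$ of a bad factor.

Put $\Gamma_1=1$ and $\Gamma_{t+1}=(2DK\Gamma_t)^2$. We claim that
$$s^t_{i\to a}\le\Gamma_te^{-Lp^t_{i\to a}} \tag{14}$$
whenever no bad factor lies within distance $2(t-1)$ of $i$. This is clear for $t=1$. Assume it at time $t$, and suppose that no bad factor lies within distance $2t$ of $i$. The factor update gives
$$s^t_{a\to i}\le K\Gamma_te^{-Lq^t_{a\to i}}\qquad(a\in\partial i). \tag{15}$$
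There are three cases.

- If $i\in S$, taking the smallest disc and using (15) gives (14) at time $t+1$.
- If $i\notin S$ and $e^{LQ_i^t}>2DK\Gamma_t$, some incoming disc has radius less than $1/(2D)$. It contains $x_i=0$, so $i$ is cleared and sends radius $0$.
- If $i\notin S$ and $e^{LQ_i^t}\le2DK\Gamma_t$, the outgoing radius is at most $1\le\Gamma_{t+1}e^{-2LQ_i^t}$.

This proves (14).

The recursion for $\Gamma_t$ gives $2DK\Gamma_T=(2DK)^{2^T-1}$. With $C=2^{T+3}(1+\log_2K)$, the assumption on $L$ implies $e^{L/8}>2DK\Gamma_T$. By the second case above, a variable $i\notin S$ is cleared at time $T$ if $Q_i^T\ge1/8$ and no bad factor lies within distance $2T$. Proposition 1 now yields
$$|\Omega|\le(\rho_1+2\zeta)N\le M.$$

The entries are independent and have no atoms, so almost surely every square submatrix of $\mathbf A$ is nonsingular. Hence $\mathbf A_\Omega$ has full column rank, and $\hat{\mathbf x}=\mathbf x$. All the events used concern $\mathbf A$ alone, so the conclusion holds for all the stated signals simultaneously. ∎

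Uniform recovery of all $k$-sparse vectors requires $M\ge\min(2k,N)$. Some restriction on the signals is therefore necessary in Theorem 2 when $\alpha<2\rho_1$. For fixed $D$, a fixed power law from Example 2 suffices. For Gaussian amplitudes we use Example 3.

**Corollary 1.** Let $\mathbf A$ have i.i.d. entries of modulus $\exp(\omega^3)$, with $\omega$ standard exponential. Let $\mathbf x$ be Bernoulli-Gaussian, $\mathbf w=0$ and $\rho<\alpha<1$. After the rescaling of Example 3, the following hold as $N\to\infty$.

(a) Algorithm 1, with suitable $d,T,B$ depending on $N$, has $\mathrm{MSE}\to0$.

(b) Algorithm 2, applied to $\mathbf y/N$ with $D=N^2$ and suitable constants $d,T$, returns $\mathbf x/N$ exactly with probability tending to one.

*Proof.* For fixed $d$, the parameter $L=3\log^2(N/d)$ grows faster than $\log N$. For each $\varepsilon$, Theorem 1 therefore applies for all large $N$. Letting $\varepsilon$ decrease slowly enough gives (a).

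For (b), fix $\rho_1\in(\rho,\alpha)$. With probability tending to one, $|S|\le\rho_1N$ and all nonzero entries have modulus in $[1/N,N]$. Since $L\ge C\log(2N^2)$ for large $N$, Theorem 2 applies. ∎

## V. Comparison with Relaxed BP

EP projects the belief onto a Gaussian and then removes the message from $a$. Relaxed BP [13], [14] removes that message first. It replaces (4) by
$$\hat x^{t+1}_{i\to a}=f_a(R^t_{i\setminus a},\Sigma^t_{i\setminus a}),\qquad \nu^{t+1}_{i\to a}=f_c(R^t_{i\setminus a},\Sigma^t_{i\setminus a}), \tag{16}$$
where the subscript $i\setminus a$ means that the sums defining $R$ and $\Sigma$ omit $a$. If these sums are empty, the message is $(m_0,v_0)$. When all matrix entries are small, both iterations formally reduce to AMP [3], [5]. On multiscale matrices they behave differently.

Lemmas 2 and 3 remain valid for (16), with (6) replaced by
$$p^{t+1}_{i\to a}=\kappa_i\Big(\max_{b\in\partial i\setminus a}q^t_{b\to i}\Big)_+,\qquad \kappa_i=\begin{cases}1,&i\in S,\\2,&i\notin S.\end{cases} \tag{17}$$
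Indeed, (8) gives $\Sigma^t_{i\setminus a}\asymp\exp(-2L\max_{b\ne a}q^t_{b\to i})$ and $|R^t_{i\setminus a}-x_i|^2=O(\Sigma^t_{i\setminus a})$. Lemma 1 then gives (7) directly. The parity argument in Lemma 3 is unchanged. However, a variable outside $S$ can now be $i(a)$ for a decisive factor, so Step 3 of Proposition 1 breaks down.

**Theorem 3.** Let the moduli of the entries be Pareto with index $1/L$, rescaled as in Example 2. Suppose that
$$\alpha\le\alpha_*:=1-(3-2\rho)e^{-2}.$$
Then, for every fixed $d$, $T$, $B$ and postulated prior (3), Algorithm 1 with (16) in place of (4) satisfies
$$\liminf_{L\to\infty}\ \liminf_{N\to\infty}\ \mathrm{MSE}\ \ge\ e^{-2}\operatorname{Var}(x_1).$$

*Proof.* The weights are standard exponential for every $L$. As $N\to\infty$, the ball $\mathcal B$, with its weights and signal values, converges in total variation to a Galton–Watson tree cut at depth $2T$. In this tree, variables have $\mathrm{Poisson}(\alpha d)$ children and factors have $\mathrm{Poisson}(d)$ children.

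Under (17), the quantities $p$ and $h$ sent towards the root along an edge depend only on the subtree below that edge. They are independent of the weight of the edge, and independent across different subtrees. Let $\phi_t=\mathbb Ee^{-p^t}$ for such a message, so that $\phi_1=1$.

For $z\ge0$, we have $\mathbb P(u-p^t>z)=\phi_te^{-z}$. Poisson thinning gives $\mathbb P(h^t\le z)=\exp(-d\phi_te^{-z})$. Thus $e^{-h^t}$ has the law of $\min(1,\omega/(d\phi_t))$, with $\omega$ standard exponential. In the same way, the positive part $Q^t$ of the largest message that a variable receives from its children satisfies
$$e^{-Q^t}\overset{\text{law}}=\min(1,\omega/\beta_t),\qquad \beta_t=\alpha d\,\mathbb Ee^{-h^t}\le\alpha/\phi_t.$$
This $Q^t$ is independent of the variable's own signal value.

We show that $\beta_t\le2$ for all $t$. This holds at $t=1$. If it holds at time $t$, then (17) gives
$$\phi_{t+1}\ge\rho\,\mathbb E\min(1,\omega/2)+(1-\rho)\,\mathbb E\big[\min(1,\omega/2)^2\big]=\rho\,\frac{1-e^{-2}}2+(1-\rho)\,\frac{1-3e^{-2}}2=\frac{\alpha_*}2.$$
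Hence $\beta_{t+1}\le2\alpha/\alpha_*\le2$.

At the root, the event $Q_1^T=0$ therefore has probability $e^{-\beta_T}\ge e^{-2}$ and is independent of $x_1$. On this event, if $\mathcal B$ is $K$-regular, the output tends to the constant $\Pi m_0$ as $L\to\infty$. Moreover, $\mathbb E|x_1-\Pi m_0|^2\ge\operatorname{Var}(x_1)$. By Lemma 3 and the integrability of $|x_1|^2$, excluding the non-regular balls lowers the resulting bound by an amount that tends to $0$ as $K\to\infty$. ∎

We have $\alpha_*>0.59$ for all $\rho$, and $\alpha_*>\rho$ for $\rho\le0.81$. Throughout $\rho<\alpha\le\alpha_*$, Theorems 1 and 3 separate EP from relaxed BP on the same matrices, with the same denoiser and the same order of limits.

## VI. Conclusion

We have shown that homogeneity of the measurement matrix does not force a gap between message passing and the optimal threshold. With i.i.d. multiscale entries, EP achieves arbitrarily small MSE at every rate $\alpha>\rho$, and a variant gives exact, uniform recovery from noiseless data under a dynamic range condition. On Pareto matrices with vanishing index, the order of projection and division decides whether this threshold is reached.

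These results are asymptotic, and the constants $T$ and $L_0$ from the proofs are far too large for practical use. They say nothing about Gaussian matrices. Since $L_0$ depends on $\varepsilon$, Theorem 1 also does not give an MSE proportional to the noise variance, which is known for spatial coupling [8]. Whether EP achieves such a bound with one fixed power law remains open.
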